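# The asymptotic bias of frozen softmax attention: a square-root law and an exponential gap to test-time training

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen softmax attention layer can stay biased on single-index tasks however long its context is. This has been offered as a reason to learn the link function by test-time training (TTT) instead of in-context learning (ICL). We determine the size of the bias. For Gaussian inputs and $s$-Hölder links, the best worst-case error of $H$ heads read to $b$ bits is of order $\min\{H,b\}^{-s/2}$. The lower bound allows arbitrary attention weights, adaptively chosen heads and any continuous readout, and its dependence on $H$ holds in exact arithmetic. We also treat a finite context of length $N$ in fixed dimension. With a readout of polynomial Lipschitz constant, no number of heads and no temperature gives an error below $1/\mathrm{polylog}(N)$, whereas TTT attains a negative power of $N$.

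## 1 Introduction

In ICL, a transformer predicts the label of a query from examples in its prompt while its weights stay fixed. Nishikawa et al. (2025) showed that one softmax attention layer followed by an MLP learns the direction of a single-index model in this way, when all tasks share one link function.

Kuwataka and Suzuki (2025) let the link vary and fit it by TTT. They observe that the output of the attention head keeps unwanted higher-order terms as the context grows, and call this its *asymptotic bias*. Their final predictor avoids the bias by discarding attention. The observation concerns one head in one construction, and no lower bound is proved. Further heads might cancel the unwanted terms, and a better readout might invert them. We therefore ask:

> *How small can the bias of a frozen attention layer be made when its heads and readout are chosen freely?*

The weights could also be tuned to the context length, for instance by lowering the temperature until attention selects single examples. This leads to a second question:

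> *In fixed dimension, how fast can the error of a frozen layer decrease with the context length, compared with TTT?*

### 1.1 Our contribution

We answer both questions for tasks $y=\sigma(\langle\beta,x\rangle)+\text{noise}$ with Gaussian $x$ and an unknown $s$-Hölder link $\sigma$.

**Theorem 1.1 (Informal).** *With infinite context, the optimal error of a frozen layer with $H$ heads read to $b$ bits is $\Theta(\min\{H,b\}^{-s/2})$. With $N$ examples in fixed dimension and $b=O(\log N)$, the optimal error is $(\log N)^{-\Theta(1)}$, however many heads are allowed. For $s\le2$, TTT has error $\tilde O(N^{-s/(2s+1)})$.*

- **A sharp rate.** The bias can be reduced, but $H$ heads resolve the link only down to scale $H^{-1/2}$.
- **No restriction on the weights.** The lower bounds hold for every outcome of pretraining, even if $\beta$ is known. The bound in $H$ needs no limit on precision or on the size of the readout.
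- **An exponential separation.** To reach error $\varepsilon$, the context length or the Lipschitz constant of the readout must be $\exp(\varepsilon^{-\Omega(1)})$. For TTT, the context length and the weights are polynomial in $1/\varepsilon$.

### 1.2 Related works

**In-context learning of nonlinear functions.** Oko et al. (2024) and Nishikawa et al. (2025) give training guarantees for single-index tasks. Gu et al. (2026) and Letey et al. (2026) analyze such tasks with linear attention. For inputs on a sphere, Collins et al. (2024) show that one softmax head is a kernel smoother with an adjustable window. Kim et al. (2024) and Ching et al. (2026) reach minimax rates with architectures that process the context tokens first. Our results show that the standard one-layer model on Gaussian inputs behaves very differently.

**Limits of one attention layer.** On jointly Gaussian tokens, infinite-context attention is affine (see Boursier and Boyer, 2026). Our tokens $(x,y)$ are not jointly Gaussian. Head lower bounds are known for discrete tasks (Sanford et al., 2023; Rajaraman et al., 2026), and Le et al. (2026) find an obstruction for one head on threshold tasks. We know of no earlier rate for the bias of multi-head attention on single-index tasks.

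**Test-time training.** Gozeten et al. (2025) prove a benefit of TTT for linear regression. The closest work is Kuwataka and Suzuki (2025), whose architecture, input law and noise we adopt.

**Techniques.** The dependence on $b$ is the logarithmic stability familiar from Gaussian deconvolution (Fan, 1991). Periodic links are a standard hard instance (Song et al., 2021), and Damian et al. (2024) build hard links by controlling their level sets. Lemma B.2 is a discrete version of a Gaussian-weighted Turán inequality of Erdélyi, Musco and Musco (2020). Taylor sketches of attention with bounded scores appear in Alman and Song (2023) and Chen et al. (2026). The main new steps are the treatment of exact, adaptive, label-dependent heads in Appendix B, and of unbounded scores in Appendix D.

## 2 Preliminaries and problem settings

**Notations.** The standard Gaussian densities on $\mathbb R$ and $\mathbb R^k$ are $\phi$ and $\phi_k$. On the line, $\hat\psi(\xi)=\int\psi(z)e^{-i\xi z}dz$. For $2\pi$-periodic functions, $\hat h(\nu)$ is the Fourier coefficient and $(f,h)=\frac1{2\pi}\int_0^{2\pi}fh$. We write $\langle\nu\rangle=1+|\nu|$. Constants $c,C>0$ depend only on $s$, except in statements about finite $N$, where they may also depend on $d$ and $\tau$.

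### 2.1 Single index model

The context and the query are generated by
$$x_1,\dots,x_N,x\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d),\qquad y_i=\sigma(\langle\beta,x_i\rangle)+\zeta_i,\qquad \zeta_i\sim\mathrm{Unif}\{-\tau,\tau\},$$
where $\|\beta\|=1$ and $\tau\ge0$. Throughout, $z=\langle\beta,x\rangle$.

Let $s>0$ and $s_0=\lceil s\rceil-1$. The link lies in the Hölder ball $\Sigma_s$. This means that $|\sigma^{(j)}|\le1$ for $0\le j\le s_0$, and that $\sigma^{(s_0)}$ is $(s-s_0)$-Hölder with constant 1.

### 2.2 Student model

For $(w,\theta)\in\mathbb R^d\times\mathbb R$, define
$$\Lambda_N(w,\theta)=\log\frac1N\sum_{i=1}^Ne^{\langle w,x_i\rangle+\theta y_i},\qquad A_N=(\Lambda_N,\nabla\Lambda_N).$$
The gradient $\nabla\Lambda_N$ is the softmax average of the tokens $(x_i,y_i)$. Every head with linear keys and values is thus a linear image of one value of $A_N$. The head of Kuwataka and Suzuki (2025) is $\partial_\theta\Lambda_N(\Gamma x/\rho,1/\rho)$. We define $\Lambda_\infty$ and $A_\infty$ by replacing the average with an expectation.

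**Definition 2.1.** An *$(H,b)$-reader* receives $x$, makes $H$ calls $(w_h,\theta_h)$, and outputs a number $f\in[-1,1]$. The answer to a call is any vector within distance $2^{-b}$ of $A_N(w_h,\theta_h)$. Each call and the output are Borel functions of $x$ and the earlier answers, continuous in the answers. The reader is *nonadaptive* if its calls depend only on $x$.

Here $b\in[1,\infty]$, and $b=\infty$ means exact answers. We write $H=\infty$ when any finite number of calls is allowed. The risk is
$$\mathcal R_N=\sup_{\beta,\ \sigma\in\Sigma_s}\ \sup_{\text{answer errors}}\mathbb E\,|f-\sigma(z)|.$$

A one-layer transformer with $H$ heads and any MLP, with its output clipped, is a nonadaptive reader. Adaptive readers include stacks of cross-attention to the raw context. They also include students fitted continuously to the layer's outputs on synthetic queries. Our lower bounds use priors that do not depend on the reader, so they cover randomized readers too.

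Almost surely $A_N\to A_\infty$ locally uniformly, by the law of large numbers and convexity. For a fixed reader with exact answers, the error on each task therefore converges to its value at $N=\infty$. We call $\mathcal R_\infty$ the *asymptotic bias*.

### 2.3 Test-time training

The TTT predictor of Kuwataka and Suzuki (2025) has the form
$$f_{\rm TF}(x)=\sum_ja_j\,\mathrm{ReLU}(v_j\langle u,x\rangle+b_j),$$
with parameters fitted on the context. The following benchmark is standard. Appendix E gives the short proof.

**Proposition 2.2.** *Let $s\le2$ and fix $d,\tau$. Least squares over a finite family of such predictors, with $O(N^{1/(2s+1)})$ neurons and polynomially bounded weights, has risk $\tilde O(N^{-s/(2s+1)})$.*

## 3 Background

Completing the square in the Gaussian density gives
$$\Lambda_\infty(w,\theta)=\tfrac12\|w\|^2+\log\cosh(\tau\theta)+\log Z(\langle\beta,w\rangle,\theta),\qquad Z(t,\theta)=\int\phi(z-t)e^{\theta\sigma(z)}dz. \tag{1}$$
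An answer is therefore determined by $\beta$ and the three numbers $Z,\partial_tZ,\partial_\theta Z$. The vector $w$ moves the Gaussian window but cannot narrow it. The parameter $\theta$ reweights the window in a way that depends nonlinearly on the unknown link.

**Remark 3.1.** Polynomial links of degree at most $P$ cause no unavoidable bias. At $\theta=0$ the averaged label is $G(w)=(\phi*\sigma)(\langle\beta,w\rangle)$, a polynomial in $w$ that $\binom{d+P}{P}$ heads determine. Then $\sigma(z)=\mathbb E\,G(x+ig)$ with $g\sim\mathcal N(0,I_d)$. A lower bound for many heads thus requires a richer class, such as $\Sigma_s$.

## 4 Main result

**Theorem 4.1 (Asymptotic bias).** *For all $d\ge1$ and $\tau\ge0$, every $(H,b)$-reader satisfies*
$$\mathcal R_\infty\ge c\min\{H,b\}^{-s/2}.$$
*Conversely, suppose that $b\ge\log_2d$ and $\min\{H,b\}<\infty$. Then a nonadaptive $(H,b)$-reader with calls of the form $(\lambda_hx,\theta_h)$, $\theta_h\in\{0,1\}$, satisfies*
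$$\mathcal R_\infty\le C\min\{H,b\}^{-s/2}.$$

**Theorem 4.2 (Finite context).** *Fix $d,s,\tau$ and put $\kappa=\max\{(3d+8)s,2\}$. For all sufficiently large $N$ and every finite $b$, every $(\infty,b)$-reader satisfies*
$$\mathcal R_N\ge c\,(b+\log N)^{-\kappa}.$$
*Conversely, a nonadaptive reader with $H,b\le\log N$ has $\mathcal R_N\le C\big((\log\log N)^3/\log N\big)^{s/2}$.*

**Corollary 4.3.** *Consider a nonadaptive reader with exact answers and any number of heads. Suppose its output is $\mathsf L$-Lipschitz in the answers for the norm $\max_h\|a_h\|$, where $\mathsf L\ge2$. Then $\mathcal R_\infty\ge c(\log\mathsf L)^{-s/2}$. For large $N$, also $\mathcal R_N\ge c(\log(\mathsf LN))^{-\kappa}$.*

These results have three consequences.

**(i) The cost of removing the bias.** Bias $\varepsilon$ requires of order $\varepsilon^{-2/s}$ heads and as many bits, and these suffice once $b\ge\log_2d$. A surplus of one resource does not replace the other. Proposition 2.2 reaches error $\varepsilon$ with $\tilde O(\varepsilon^{-1/s})$ neurons.

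**(ii) Self-distillation has the same limit.** A student that sees only the teacher layer's outputs on $H$ synthetic queries is a reader. However those queries are chosen, its bias is at least $cH^{-s/2}$.

**(iii) The rate in the context length.** Suppose the widths, value weights and weights of a constant-depth MLP are polynomial in $N$. Then $\mathsf L=\mathrm{poly}(N)$, and the error is at least $1/\mathrm{polylog}(N)$. The key and query matrices are unrestricted and may depend on $N$.

### 4.1 Proof sketch

#### 4.1.1 Lower bounds at infinite context

The links $\pm\omega^{-s}\sin(\omega z)$ give answers that differ by about $e^{-\omega^2/2}$, uniformly over all calls. Taking $\omega\asymp\sqrt b$ gives the bound in $b$.

Exact arithmetic can detect this difference. We hide it by moving the level sets of the link by an exponentially small random amount. By a Turán-type inequality, any combination of $H$ Gaussian windows is essentially band-limited to frequency $O(\sqrt H)$. For $\omega$ a large multiple of $\sqrt H$, the random perturbation therefore dominates the signal in every linear combination of the measurements. After normalization, the transcript is nearly Gaussian, with the same law for both signs.

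#### 4.1.2 Upper bound

Heads with $\theta=0$ sample $\phi*\sigma$. Polynomial extrapolation and deconvolution recover $\sigma$ at scale $H^{-1/2}$. Heads with $\theta=1$ either reveal $\beta$ or certify that the link is nearly constant.

#### 4.1.3 Finite context

For moderate $(w,\theta)$, the answer is determined by polylogarithmically many empirical moments. For large $(w,\theta)$, the part of the link that we vary is seen only through polylogarithmically many outlying examples. All heads together thus convey only polylogarithmically many bits about that part.

## 5 Conclusion

We have found the order of the asymptotic bias of one frozen softmax layer on Gaussian single-index tasks. At finite context length, the same architecture is exponentially less efficient than TTT unless its readout is extremely sensitive.

**Future work and limitation.**

1. The exponent $\kappa$ is not sharp. We expect $s/2$.
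2. Our lower bounds concern unprocessed context tokens. Appending $\|x_i\|^2$ to each token lets a head act as a kernel smoother of any bandwidth, so the bounds do not extend to general deep transformers.
3. The reader in Theorem 4.1 is a construction, and Proposition 2.2 uses least squares. We prove no gradient-training guarantee for either.

## A Lower bound in terms of precision

**Proposition A.1.** *Every $(\infty,b)$-reader has $\mathcal R_\infty\ge cb^{-s/2}$.*

*Proof.* Fix $\beta$ and $\omega\ge2$. Put $\epsilon=\omega^{-s}/2$ and $\sigma_\pm(z)=\pm\epsilon\sin\omega z$, so that $\sigma_\pm\in\Sigma_s$. For a smooth periodic $g$,
$$\int\phi(z-t)g(\omega z)\,dz=\sum_j\hat g(j)\,e^{ij\omega t-j^2\omega^2/2}.$$
Let $I(\theta)=\frac1{2\pi}\int_0^{2\pi}e^{\theta\epsilon\sin v}dv$. The Fourier coefficients of $e^{\pm\theta\epsilon\sin v}$ and of its $\theta$-derivative are at most $I(\theta)$ in modulus. Their means are $I$ and $I'$ for both signs. Hence, uniformly in $(t,\theta)$,
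$$\frac1I\,(Z,\partial_tZ,\partial_\theta Z)=(1,0,I'/I)+O(\omega e^{-\omega^2/2}),\qquad |I'/I|\le1.$$

Take $\omega=C\sqrt b$ with $C$ large. By (1), the answer computed from the triple $(I,0,I')$ is valid for both links. Give this answer to every call. The output is then the same for both links, so the two errors sum to at least $2\epsilon|\sin\omega z|$. Finally, $\mathbb E|\sin\omega z|\ge\mathbb E\sin^2\omega z\ge0.4$. ∎

## B Lower bound in terms of the number of heads

**Proposition B.1.** *Every $(H,\infty)$-reader has $\mathcal R_\infty\ge cH^{-s/2}$.*

A reader may ignore answers, so we may assume that $H$ exceeds a large constant. Fix $\beta$ and an integer $p>s+3$, and set
$$k=3H,\qquad q=2k,\qquad n=8q+1,\qquad \mu=e^{-q},\qquad \omega=n/\sqrt q.$$

### B.1 The prior

For real periodic functions, define the dual norms
$$\|h\|_{\mathcal H}^2=\sum_\nu\langle\nu\rangle^{2p}|\hat h(\nu)|^2,\qquad \|f\|_*^2=\sum_\nu\langle\nu\rangle^{-2p}|\hat f(\nu)|^2 .$$
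The Sobolev space $\mathcal H$ is an algebra. By duality, $\|fh\|_*\le C\|f\|_*\|h\|_{\mathcal H}$.

Let $\gamma$ be the centered stationary Gaussian field with covariance $K(u)=\sum_\nu\langle\nu\rangle^{-2p}e^{i\nu u}$. Then $\mathbb E(f,\gamma)^2=\|f\|_*^2$. Since $p>s+3$, the event $\mathcal G=\{\|\gamma\|_{C^{s_0+1}}\le C\}$ has probability at least $0.99$ for a suitable $C$.

On $\mathcal G$, the map $T(u)=u+\mu\gamma(u)$ is a diffeomorphism of $\mathbb R$. For $\alpha\in\{0,\pi\}$, put
$$\sigma_\alpha(z)=\epsilon\sin\!\big(nT^{-1}(z/\sqrt q)+\alpha\big),\qquad \epsilon=c\,\omega^{-s}.$$
The function $nT^{-1}(z/\sqrt q)-\omega z$ has $C^{s_0+1}$ norm at most $Cn\mu\le0.01$. For small $c$, it follows that $\sigma_\alpha\in\Sigma_s$ and
$$|\sigma_\alpha(z)-\epsilon\sin(\omega z+\alpha)|\le0.01\,\epsilon. \tag{2}$$
Our prior takes $\alpha$ uniform and $\gamma$ conditioned on $\mathcal G$.

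### B.2 Probes

By (1), each answer is determined by three integrals $\int g(\sigma(z))\psi(z)dz$. Here $g$ is smooth, and $\psi$ is $\phi(\cdot-t)$ or $\phi'(\cdot-t)$. With such an integral we associate the *probe*
$$W(v,r)=g(\epsilon\sin v)\sum_{l\in\mathbb Z}\hat\psi(l/\sqrt q)\,e^{ilr}.$$
By Poisson summation and the substitution $z=\sqrt q\,T(u)$, the integral for $\sigma_\alpha$ equals $V_\alpha(W,\mu\gamma)$, where
$$V_\alpha(W,\eta)=\frac1{2\pi}\int_0^{2\pi}W\big(nu+\alpha,\,u+\eta(u)\big)\,\big(1+\eta'(u)\big)\,du .$$
This expression is linear in $W$ and is defined for every periodic $C^1$ function $\eta$. We use it to define probe values outside $\mathcal G$ as well.

Call $W$ *admissible* if it is a real linear combination of at most $k$ probes. Write
$$W=\sum_{j,l}c_{j,l}e^{ijv+ilr},\qquad M_j=\max_{|l|\le4q}|c_{j,l}|.$$

**Lemma B.2.** *If $W$ is admissible and $|l|>4q$, then $|c_{j,l}|\le e^{-l^2/(4q)}M_j$ for every $j$.*

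*Proof.* Fix $j$ and put $a_l=e^{l^2/(2q)}c_{j,l}$. This sequence is a sum of at most $k$ terms $(A+Bl)\chi^l$ with $|\chi|=1$. It is therefore annihilated by $\prod_{i=1}^q(S-\chi_i)$, where $S$ is the shift and all $|\chi_i|=1$. Newton's interpolation formula for the monomial of degree $l\ge q$ gives
$$a_l=\sum_{m<q}h_{l-m}(\chi_1,\dots,\chi_{m+1})\Big[\prod_{i\le m}(S-\chi_i)\,a\Big]_0 .$$
The complete symmetric polynomial $h_{l-m}$ has $\binom lm$ monomials. Hence
$$|a_l|\le\sum_{m<q}\binom lm2^m\max_{0\le i<q}|a_i|\le(2el/q)^q\,e^{q/2}M_j .$$
For $u=l/q\ge4$ we have $\frac12+\log(2eu)\le u^2/4$, which proves the claim. For negative $l$, reverse the sequence. ∎

Define
$$f_{W,\alpha}(u)=\sum_j\sum_{|l|\le4q}(-inj)\,c_{j,l}\,e^{ij\alpha}e^{i(jn+l)u},\qquad \|W\|_\circ=\|f_{W,\alpha}\|_*.$$
The frequencies $jn+l$ in this sum are distinct. So $\|\cdot\|_\circ$ is a Hilbert seminorm that *does not depend on $\alpha$*. For $j\neq0$ and $|l|\le4q$ we have $\langle jn+l\rangle\le2n|j|$, and therefore
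$$\sum_{j\ne0}(n|j|)^{2-2p}M_j^2\le4^p\|W\|_\circ^2. \tag{3}$$
If $W$ is admissible and $\|W\|_\circ=0$, then (3) and Lemma B.2 show that $W$ does not depend on $v$. In that case $V_\alpha(W,\eta)=c_{0,0}$ for all $\alpha$ and $\eta$.

### B.3 Expansion of a probe

**Lemma B.3.** *Let $W$ be admissible with $\|W\|_\circ=1$, and put $f_m(u)=-n\,(\partial_r^m\partial_vW)(nu+\alpha,u)$. Then*
$$V_\alpha(W,\eta)=V_\alpha(W,0)+\sum_{m\ge1}\frac{(f_{m-1},\eta^m)}{m!}. \tag{4}$$
*Moreover,*
$$|V_\alpha(W,0)-c_{0,0}|\le e^{-3q},\qquad \|f_0-f_{W,\alpha}\|_*\le e^{-3q},\qquad \|f_m\|_*\le Cq^{p+1}(2q)^m\sqrt{m!}.$$

*Proof.* Differentiate, and integrate the term containing $\eta'$ by parts. This gives
$$\frac{d}{d\lambda}V_\alpha(W,\lambda\eta)=-\frac n{2\pi}\int_0^{2\pi}(\partial_vW)\big(nu+\alpha,u+\lambda\eta(u)\big)\,\eta(u)\,du .$$
The function $W$ is entire in $r$. Expanding in $r$ and integrating over $\lambda\in[0,1]$ yields (4).

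Next, $V_\alpha(W,0)=\sum_jc_{j,-jn}e^{ij\alpha}$. By Lemma B.2 and (3), the terms with $j\ne0$ total at most
$$\sum_{j\ne0}e^{-16qj^2}\,2^p(n|j|)^{p-1}\le e^{-3q}.$$

Finally, split $f_m$ according to the index $l$. Let $\pi_l=1$ for $|l|\le4q$ and $\pi_l=e^{-l^2/(4q)}$ otherwise. By Lemma B.2, (3) and $\langle jn\rangle\le\langle jn+l\rangle\langle l\rangle$, the part with index $l$ has $*$-norm at most $2^p|l|^m\langle l\rangle^p\pi_l$. Summing over $|l|>4q$ with $m=0$ gives the second estimate. Summing over all $l$ and using $|l|^m\le(2q)^m\sqrt{m!}\,e^{l^2/(8q^2)}$ gives the third. ∎

**Lemma B.4.** *Let $e_1,\dots,e_{k'}$ be unit vectors of $\mathcal H$, with $k'\le k$. For $f\in L^2$ and $m\ge1$,*
$$\mathbb E\sup_{y\in\mathbb C^{k'},\ \|y\|_\infty\le4q}\Big|\Big(f,\big(\gamma+\textstyle\sum_iy_ie_i\big)^m\Big)\Big|\le(Cq^2)^m\sqrt{m!}\,\|f\|_* .$$

*Proof.* By Wick's formula, $K_a(u)=\mathbb E[\gamma(0)^a\gamma(u)^a]$ is a sum of $(2a-1)!!$ terms of the form $K(0)^{a-j}K(u)^j$. The inequality
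$$\sum_{\nu'}\langle\nu'\rangle^{-2p}\langle\nu-\nu'\rangle^{-2p}\le C\langle\nu\rangle^{-2p}$$
then gives $\hat K_a(\nu)\le(Ca)^a\langle\nu\rangle^{-2p}$. Hence $\mathbb E(f,\gamma^a)^2\le(Ca)^a\|f\|_*^2$, with the convention $0^0=1$.

Expand the $m$-th power into at most $(k+1)^m$ terms. Each has the form $y_{i_1}\cdots y_{i_{m-a}}(fe_{i_1}\cdots e_{i_{m-a}},\gamma^a)$. By the algebra property, its expected supremum is at most $(Cq)^mm^{m/2}\|f\|_*$. Conclude with $m^m\le e^mm!$. ∎

### B.4 The law of the normalized measurements

Put $F_\alpha(W)=\mu^{-1}\big(V_\alpha(W,\mu\gamma)-c_{0,0}\big)$, with $\gamma$ unconditioned.

**Lemma B.5.** *Let $W_1,\dots,W_{k'}$ be admissible and orthonormal for $\|\cdot\|_\circ$, with $k'\le k$. For either $\alpha$, the law of $F=(F_\alpha(W_i))_i$ dominates the measure with density $0.9\,\phi_{k'}\mathbf 1_{[-q,q]^{k'}}$.*

*Proof.* Let $e_i\in\mathcal H$ represent the functional $(f_{W_i,\alpha},\cdot)$. The $e_i$ are orthonormal. The variables $\xi_i=(f_{W_i,\alpha},\gamma)$ are independent standard Gaussians, and they are independent of $\gamma^\perp=\gamma-\sum_i\xi_ie_i$.

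By (4), $F=\xi+E(\gamma)$, where the coordinate for $W=W_i$ is
$$E_i(h)=\frac{V_\alpha(W,0)-c_{0,0}}\mu+(f_0-f_{W,\alpha},h)+\sum_{m\ge2}\frac{\mu^{m-1}}{m!}(f_{m-1},h^m).$$
Lemmas B.3 and B.4 give, on the polydisc of Lemma B.4,
$$\mathbb E\sup_y\Big|E_i\Big(\gamma+\sum_jy_je_j\Big)\Big|\le e^{-2q}+Cq^2e^{-3q}+Cq^{p+1}\sum_{m\ge2}\mu^{m-1}(Cq^3)^m\le e^{-q/2}.$$
With probability at least $0.99$, all these suprema are at most $e^{-q/4}$ and $\|\xi\|_\infty\le q$.

On that event, Cauchy's estimate gives the following property. Each coordinate of
$$\tilde E(y)=E\Big(\gamma^\perp+\sum_jy_je_j\Big),$$
and each of its first partial derivatives, is at most $e^{-q/4}$ in modulus on $[-2q,2q]^{k'}$. This property depends only on $\gamma^\perp$. Condition on a value of $\gamma^\perp$ that has it.

Now $F=\xi+\tilde E(\xi)$. By the contraction principle, each $a\in[-q,q]^{k'}$ has a unique preimage $y$ in the larger cube, and $\|y-a\|_\infty\le e^{-q/4}$. By the change of variables formula, these preimages contribute a density of at least
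$$\phi_{k'}(y)\,(1+ke^{-q/4})^{-k}\ge0.95\,\phi_{k'}(a).$$
Averaging over $\gamma^\perp$ completes the proof. ∎

### B.5 Proof of Proposition B.1

Round every call to the grid $2^{-J}\mathbb Z^{d+1}$. The reader and $A_\infty$ are continuous, so for each link and query the output converges to the original output as $J\to\infty$. By bounded convergence, it suffices to bound the Bayes risk of rounded readers uniformly in $J$. Such readers use only countably many probes.

Fix $x$, and reveal the three probe values behind each answer. If the value of $Z$ is not positive, define the answer to be 0. This never happens on $\mathcal G$.

Process the at most $k$ probes in order, applying Gram–Schmidt for $\|\cdot\|_\circ$.

- If the residual has seminorm zero, the probe's value is determined by the earlier values, in the same way for both $\alpha$. Skip this probe.
- Otherwise, normalize the residual to obtain $W_i$, and record $F_\alpha(W_i)$.

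This procedure does not use $\alpha$, and the record determines the output. Let $P_\alpha$ be the law of the record. Let $P^\circ$ be its law when each recorded number is replaced by a fresh standard Gaussian.

Partition the complete records according to the list $(W_1,\dots,W_{k'})$ that they generate. There are countably many lists. For a Borel set $B$ of records with the same list, the adaptive record lies in $B$ exactly when the vector $(F_\alpha(W_i))_i$ for that fixed list lies in $B$. Apply Lemma B.5 to each list and sum. Both $P_0$ and $P_\pi$ dominate $0.9P^\circ$ restricted to records with entries in $[-q,q]$. This common measure has mass at least $0.8$.

Suppose that $|\sin\omega z|\ge1/2$. This has probability at least $0.2$, because $\mathbb E\sin^2\omega z\ge0.4$. The signs of $\sin(\omega z+\alpha)$ are opposite for the two values of $\alpha$. The two probabilities that $f$ fails to have the correct sign therefore sum to at least $0.8$. After restriction to $\mathcal G$, they sum to at least $0.78$.

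By (2), each such failure costs at least $0.49\epsilon$. The Bayes risk is thus at least $c\epsilon$, and $\omega\le9\sqrt{6H}$ gives the claim. ∎

## C Upper bound

Let $n$ exceed a large constant. Put $\delta=e^{-4n}/\sqrt d$ and $Q(z)=1+z^2+\log_+(1/|z|)$. We use the $2n+2$ calls
$$(jx/\sqrt n,\ \theta),\qquad 0\le j\le n,\quad\theta\in\{0,1\}.$$

**Proposition C.1.** *There is a readout for these calls, continuous in the answers, with the following property. If all answers are within $\delta/2$ of $A_\infty$, $Q(z)\le n^{1/4}$ and $\|x\|\le\sqrt d\,e^n$, then $|f-\sigma(z)|\le C(Q(z)/n)^{s/2}$.*

We use the bound $|(\phi*h)^{(m)}|\le\sqrt{m!}\,\|h\|_\infty$, which follows from $\mathbb E\,\mathrm{He}_m^2=m!$.

**Lemma C.2 (Extrapolation).** *Let $Q(z)\le n^{1/3}$, $m=\lfloor n/(400Q(z))\rfloor$ and $t_j=jz/\sqrt n$. Suppose that $|F^{(m+1)}|\le3\sqrt{(m+2)!}$ on $\mathbb R$, and that $|Y_j-F(t_j)|\le6e^{-n}$ for $0\le j\le m$. Then the Lagrange interpolant $\mathcal L$ of the points $(t_j,Y_j)_{j\le m}$ satisfies $|\mathcal L(t)-F(t)|\le Ce^{-m}$ for $|t|\le\sqrt m/20$.*

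*Proof.* The nodes lie in the same interval, so $|t-t_j|\le\sqrt m/10$. The interpolation remainder is at most
$$\frac{3\sqrt{(m+2)!}}{(m+1)!}\Big(\frac{\sqrt m}{10}\Big)^{m+1}\le Ce^{-m}.$$
With $\Delta=|z|/\sqrt n$, the absolute values of the Lagrange basis polynomials sum to at most
$$\frac{(\sqrt m/5)^m}{m!\,\Delta^m}\le\Big(\frac{\sqrt{n/m}}{|z|}\Big)^m\le e^{n/(2e)+n/400}\le e^{n/2}.$$
The data errors therefore contribute at most $6e^{-n/2}\le6e^{-m}$. ∎

**Lemma C.3 (Deconvolution).** *For $\Omega\ge1$ there is a real function $D_\Omega$ with $\int|D_\Omega|\le C\Omega e^{\Omega^2}$ such that, for all $h\in\Sigma_s$ and $u\in\mathbb R$,*
$$\Big|h(u)-\int_{|t|\le2\Omega}D_\Omega(t)\,(\phi*h)(u+t)\,dt\Big|\le C\Omega^{-s}.$$

*Proof.* Let $\varphi$ be a real even Schwartz function such that $\hat\varphi$ is supported in $[-1,1]$ and equals 1 near 0. Set
$$D_\Omega(t)=\frac{\sqrt2}{2\pi}\,e^{-t^2/2}\int\hat\varphi(\xi/\Omega)\,e^{\xi^2+2i\xi t}\,d\xi .$$
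Then $|D_\Omega(t)|\le C\Omega e^{\Omega^2-t^2/2}$. A Gaussian integral gives $(\phi*D_\Omega)(v)=\Omega\varphi(\Omega v)e^{-v^2/4}$.

The integral over all $t$ therefore equals $\int\Omega\varphi(\Omega v)\,e^{-v^2/4}h(u+v)\,dv$. The function $v\mapsto e^{-v^2/4}h(u+v)$ has bounded Hölder norm, and $\varphi$ has unit mass and vanishing moments. By Taylor's theorem, this integral is $h(u)+O(\Omega^{-s})$. The range $|t|>2\Omega$ contributes at most $C\Omega e^{-\Omega^2}$. ∎

*Proof of Proposition C.1.* We first construct a Borel readout that tolerates errors of size $\delta$. Let $t_j=jz/\sqrt n$ and $G=\phi*\sigma$. By (1), the answers provide numbers $Y_j$ and vectors $v_j$ with
$$|Y_j-G(t_j)|\le\delta,\qquad \Big\|v_j-\beta\,\frac{\partial_tZ(t_j,1)}{Z(t_j,1)}\Big\|\le\delta .$$

*Case 1: $\max_j\|v_j\|\ge e^{-n}$.* Normalize the first longest $v_j$ to obtain $\hat\beta$, and put $\hat z=\langle\hat\beta,x\rangle$. The pairs $(\beta,\sigma)$ and $(-\beta,\sigma(-\cdot))$ define the same task, so we may assume that $\|\hat\beta-\beta\|\le2\delta e^n$. Then
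$$|\hat z-z|\le2e^{-2n},\qquad Q(\hat z)\le2Q(z)\le n^{1/3},\qquad |Y_j-G(j\hat z/\sqrt n)|\le e^{-n}.$$
Apply Lemma C.2 at $\hat z$ with $F=G$, and let $\Omega=\sqrt m/80$. Output
$$\int_{|t|\le2\Omega}D_\Omega(t)\,\mathcal L(\hat z+t)\,dt.$$
Since $|\hat z|\le2\Omega$, the two lemmas show that this is within $C\Omega^{-s}+C\Omega e^{\Omega^2-m}\le Cm^{-s/2}$ of $\sigma(\hat z)$. Also, $|\sigma(\hat z)-\sigma(z)|$ is exponentially small in $n$. On inputs with $Q(\hat z)>n^{1/3}$, the readout returns 0.

*Case 2: $\max_j\|v_j\|<e^{-n}$.* Output $Y_0$. Since $Z(t,1)\le e$, we have $|\partial_tZ(t_j,1)|\le6e^{-n}$. Apply Lemma C.2 at $z$ with $F=\partial_tZ(\cdot,1)$ and zero data. Integrating gives
$$|Z(t,1)-Z(0,1)|\le C\sqrt m\,e^{-m}\qquad\text{for }|t|\le\sqrt m/20.$$
Apply Lemma C.3, with $\Omega=\sqrt m/80$, to a fixed multiple of $e^\sigma-Z(0,1)$. It shows that $\sigma$ is within $Cm^{-s/2}$ of a constant on $[-2\Omega,2\Omega]$. This interval contains $z$ and all but $2e^{-2\Omega^2}$ of the Gaussian mass. Hence $|Y_0-\sigma(z)|\le Cm^{-s/2}$.

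In both cases $m\ge cn/Q(z)$. Clip the output to $[-1,1]$, and convolve it in the answers with a smooth probability density supported in the ball of radius $\delta/2$. The resulting readout is continuous in the answers and tolerates errors of size $\delta/2$. ∎

## D Finite context

We prove the lower bound in Theorem 4.2. Put
$$L=b+\log N,\qquad K=\big\lceil L^{\max\{3d+8,\,2/s\}}\big\rceil .$$
Fix $\beta$ and write $z_i=\langle\beta,x_i\rangle$. Let $B$ be a smooth function supported in $[0,1]$, with $0\le B\le1$ and $B=1$ on $[1/3,2/3]$. For independent uniform signs $\xi_1,\dots,\xi_K$, define
$$\sigma_\xi(z)=a\,B(z-2)-a\,B(-z-2)+\epsilon\sum_{j=1}^K\xi_jB(Kz-j+1),\qquad \epsilon=aK^{-s}.$$
A small constant $a>0$ ensures that $\sigma_\xi\in\Sigma_s$. The design $\mathcal D=(x_i,\zeta_i)_{i\le N}$ is independent of $\xi$.

Choose $R$ so that $\int_R^\infty\phi=(\log N)^2/N$. For large $N$,
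$$\log N\le R^2\le2\log N,\qquad e^{-R^2/2}\le CR(\log N)^2/N,\qquad \epsilon\le a/(12R^2).$$
Call example $i$ *exposed* if $\|x_i\|>R-3/R$.

**Lemma D.1.** *With probability tending to 1, the design has the following properties.*

1. *Every $\|x_i\|$ is at most $2R$.*
2. *At most $(\log N)^{d+2}$ examples are exposed.*
3. *For each sign $\varsigma$, some example has $z_i\notin[0,1]$ and $y_i=\varsigma(\tau+a)$.*
4. *For each unit vector $e$ and sign $\varsigma$, some example has $|z_i|>3$, $y_i=\varsigma\tau$ and $\langle e,x_i\rangle\ge R-1/R$.*

*Proof.* For $r\ge1$, we have $\mathbb P(\|x\|>r)\le Cr^{d-2}e^{-r^2/2}$. A union bound gives property 1. The expected number of exposed examples is at most $CR^{d-1}(\log N)^2$, so Markov's inequality gives property 2. Property 3 holds because an example satisfies $\varsigma z_i\in[7/3,8/3]$ and $\zeta_i=\varsigma\tau$ with constant probability.

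For property 4, fix $e$ and let $\rho=\langle e,\beta\rangle$. Given $\langle e,x\rangle=u\ge R$, the variable $z$ has law $\mathcal N(\rho u,1-\rho^2)$. Either its variance is at least $1/2$ or its mean exceeds 3 in modulus. In both cases $|z|>3$ has probability at least $c$.

Each example therefore satisfies $|z_i|>3$, $\zeta_i=\varsigma\tau$ and $\langle e,x_i\rangle\ge R$ with probability at least $c(\log N)^2/N$. Take a union bound over a $1/(2R^2)$-net of the sphere, which has at most $(CR^2)^d$ points. Property 1 extends the conclusion to all $e$. ∎

**Lemma D.2.** *For each design with these properties, there is a message $M(\xi)$ of at most $CL^{3d+7}$ bits that, together with $\mathcal D$, determines a valid answer to every call.*

*Proof.* The message has two parts.

- It lists the signs $\xi_j$ of the cells $[(j-1)/K,j/K)$ that contain the $z_i$ of an exposed example.
- It lists all empirical moments of $(x_i,y_i)$ of degree at most $\lceil10L^3\rceil+1$, rounded to accuracy $e^{-L^4}$.

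There are at most $CL^{3d+3}$ moments, each bounded by $e^{L^4}$. The length of the message is thus at most $CL^{3d+7}$.

*Calls with $\|(w,\theta)\|\le L^{9/4}$.* All scores are at most $L^3$ in modulus. Replace the exponential by its Taylor polynomial of degree $\lceil10L^3\rceil$, which has error at most $e^{-10L^3}$. As a polynomial in $(x_i,y_i)$, its coefficients have absolute sum at most $e^{L^3}$.

The message therefore gives the averages of $e^{\langle w,x_i\rangle+\theta y_i}(1,x_i,y_i)$ to within $CRe^{-10L^3}$. The first of these averages is at least $e^{-L^3}$. So $A_N$ is determined to within $CRe^{-9L^3}\le2^{-b}$.

*Calls with $\|(w,\theta)\|>L^{9/4}$.* Call an example *hidden* if it is not exposed and $z_i\in[0,1]$. The design and the message determine the labels of all other examples. A hidden example has score at most
$$(R-3/R)\|w\|+(\tau+\epsilon)|\theta|.$$
By properties 1, 3 and 4, the best non-hidden score exceeds this by at least
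$$\max\Big\{\frac{2\|w\|}R-\epsilon|\theta|,\ \ (a-\epsilon)|\theta|-3R\|w\|\Big\}.$$
Average the two entries, giving weight $1/(6R^2)$ to the second. The gap is then at least
$$\frac{\|w\|}R+\frac{a|\theta|}{12R^2}\ge cL^{5/4}.$$
Dropping the hidden examples from the sums changes $A_N$ by at most $CRNe^{-cL^{5/4}}\le2^{-b}$. ∎

*Proof of the lower bound in Theorem 4.2.* Fix a design as in Lemma D.1, and answer all calls using Lemma D.2. The signs are independent, so in bits
$$\sum_jI(\xi_j;M)\le CL^{3d+7}\le K/100 .$$
At least half of the indices thus have $I(\xi_j;M)\le0.02$. By Fano's inequality, any guess of such a sign from $(M,x)$ is wrong with probability at least $1/4$, for each fixed $x$.

The query's $z$ lies in the middle third of cell $j$ with probability at least $c/K$. There $\sigma_\xi(z)=\epsilon\xi_j$, so an output of the wrong sign costs at least $\epsilon$. Summing over these cells and averaging over designs gives a Bayes risk of at least $c\epsilon\ge cL^{-\kappa}$. ∎

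## E Proofs of the remaining statements

**Theorem 4.1.** Propositions A.1 and B.1 give the lower bound.

For the upper bound, let $n=\lfloor\min\{H,b\}/20\rfloor$. If $n$ is below a constant, output 0. Otherwise $2n+2\le H$, and $b\ge\log_2d$ implies $2^{-b}\le\delta/2$. Proposition C.1 therefore applies. All moments of $Q(z)$ are finite, so
$$\mathcal R_\infty\le Cn^{-s/2}\,\mathbb EQ(z)^{s/2}+2\,\mathbb P\big(Q(z)>n^{1/4}\big)+2e^{-2n}\le Cn^{-s/2}.\qquad∎$$

**Upper bound in Theorem 4.2.** Use Proposition C.1 with $n=\lfloor\log N/(\log\log N)^3\rfloor$ and $b=\lfloor\log N\rfloor$. Then $\delta=N^{-o(1)}$.

The event $\|x\|>\log\log N$ has probability smaller than every fixed power of $1/\log N$. Outside it, each call has $\|w\|^2\le\log N/\log\log N$. The vectors $e^{\langle w,x_i\rangle+\theta y_i-\Lambda_\infty}(1,x_i,y_i)$ then have second moment $N^{o(1)}$.

By Chebyshev's inequality, with probability at least $1-N^{-1/4}$, all $2n+2$ values of $A_N$ are within $N^{-1/3}$ of $A_\infty$. Since $N^{-1/3}+2^{-b}\le\delta/2$, the risk is at most $Cn^{-s/2}$ as above. ∎

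**Corollary 4.3.** Answer errors of size $2^{-b}$ change the output by at most $\mathsf L2^{-b}$. Apply Theorem 4.1 with $b=2\log_2\mathsf L$, increasing $\mathsf L$ to a large constant if necessary. Apply Theorem 4.2 with $b=2\log_2(\mathsf LN)$. In each case $\mathsf L2^{-b}$ is less than half of the lower bound. ∎

**Proposition 2.2.** Let $R=2\sqrt{\log N}$ and $m=\lceil N^{1/(2s+1)}\rceil$. Let $\mathcal F$ consist of the functions $h(\langle u,x\rangle)$, where:

- $u$ lies in a $1/N$-net of the sphere;
- $h$ is continuous and piecewise linear, with $m$ equally spaced knots spanning $[-R,R]$, and is constant on each side of this interval;
- the knot values lie in $N^{-1}\mathbb Z\cap[-1,1]$.

These are predictors of the stated form, and $\log|\mathcal F|\le C(m+d)\log N$. Linear interpolation shows that some member is within $C(R/m)^s+CN^{-\min\{s,1\}}$ of the target $f_*$ in $L^2$.

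For a finite class of bounded functions and bounded responses, the least squares estimator satisfies
$$\mathbb E\|\hat f-f_*\|_{L^2}^2\le2\min_{f\in\mathcal F}\|f-f_*\|_{L^2}^2+C\,\frac{1+\log|\mathcal F|}N$$
(Györfi et al., 2002, Theorem 7.1). Substituting the two bounds gives the claim. ∎

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. ICML, 2026. arXiv:2512.11784.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.
- L. Collins, A. Parulekar, A. Mokhtari, S. Sanghavi and S. Shakkottai. In-context learning with transformers: softmax attention adapts to function Lipschitzness. arXiv:2402.11639, 2024.
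- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- T. Erdélyi, C. Musco and C. Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.
- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics 19, 1991.
- H. A. Gozeten et al. Test-time training provably improves transformers as in-context learners. ICML, 2025.
- H. Gu, Y. Xu and L. Zdeborová. In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712, 2026.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
- J. Kim, T. Nakamaki and T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. NeurIPS, 2024.
- K. Kuwataka and T. Suzuki. Test time training enhances in-context learning of nonlinear functions. arXiv:2509.25741, 2025.
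- H. H. Le, J. Lok, A. Nitanda and Y. S. Tan. Learning decision-stump thresholds in context: dynamics of softmax attention. arXiv:2610.07074, 2026.
- M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan and J. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761, 2026.
- N. Nishikawa, Y. Song, K. Oko, D. Wu and T. Suzuki. Nonlinear transformers can perform inference-time feature learning. ICML, 2025.
- K. Oko, Y. Song, T. Suzuki and D. Wu. Pretrained transformer efficiently learns low-dimensional target functions in-context. NeurIPS, 2024.
- R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
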